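\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SPCA}{\textsf{SparsePCA}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tA}{\widetilde A}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\score}{score}

\title{On the Worst-Case Approximability of Sparse PCA\\ in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Papailiopoulos and Rubinstein gave a polynomial-time $n^{-1/3}$-approximation for Sparse PCA on an arbitrary positive semidefinite $n\times n$ matrix. We show that a polynomially better ratio can be obtained in less time than it takes to read the matrix. We prove:
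\begin{enumerate}
\item a randomized $\widetilde\Omega(n^{-3/10})$-approximation that runs in time $O(n^{1.97})$ and inspects $\tO(n^{1.7})$ of the $n^2$ entries;
\item a randomized $\Omega(n^{-1/3})$-approximation that runs in time $O(n^{4/3}\log n)$; and
\item an unconditional lower bound showing that the second running time is optimal up to its logarithmic factor.
\end{enumerate}
Both algorithms work for every positive semidefinite input and every sparsity, and both respect the sparsity constraint exactly.
\end{abstract}

\section{Introduction}

Sparse principal component analysis looks for a direction of large variance that involves only a few features, so that the direction can be interpreted. The input is a positive semidefinite (PSD) matrix $A\in\R^{n\times n}$, usually a covariance matrix, and an integer $1\le k\le n$. The task is to solve
\begin{equation}
\OPT=\max_{\norm{x}_2=1,\ \norm{x}_0\le k}x\T Ax. \tag{\SPCA}
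\end{equation}
An $\alpha$-approximation is a feasible $x$ with $x\T Ax\ge\alpha\cdot\OPT$.

Chan, Papailiopoulos and Rubinstein \cite{CPR} obtained an $n^{-1/3}$-approximation by truncating the columns of $A$ and its leading eigenvector. To our knowledge this is still the best published worst-case ratio in terms of $n$. Their algorithm reads all $n^2$ entries, which is itself expensive when there are many features. This suggests two questions. How little of the matrix suffices for their ratio? Can one beat their ratio without reading the whole matrix? We answer both.

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) is an $\Omega(n^{-3/10}/\log^6 n)$-approximation in time $O(n^{1.97})$. It improves the ratio and the running time of \cite{CPR} simultaneously, each by a polynomial factor.
\item For every $\rho\ge n^{1/3}$, we find an $\Omega(1/\rho)$-approximation in time $O((n+n^2/\rho^2)\log n)$ (Theorem~\ref{thm:sample}).
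\item For every $1\le\rho\le\sqrt n/2$, a $(1/\rho)$-approximation requires reading $\Omega(n^2/\rho^2)$ entries (Theorem~\ref{thm:lower}). So for $n^{1/3}\le\rho\le\sqrt n/2$, ratio $\Theta(1/\rho)$ has complexity $\widetilde\Theta(n^2/\rho^2)$.
\end{enumerate}

\subsection{Discussion of techniques}

\paragraph{The window around $k=n^{2/3}$}
In \cite{CPR}, column truncation loses a factor $\sqrt k$ and eigenvector truncation loses a factor $n/k$. We first show that either guarantee can be obtained from a small random part of $A$. For a target ratio of $n^{-3/10}$, this leaves the sparsities $n^{0.6}<k<n^{0.7}$.

\paragraph{Contracting the fourth-moment tensor}
Write $A$ as the Gram matrix of vectors $v_1,\dots,v_n$. Any vector $a$ yields a solution, namely the truncation of $(\ip{v_j,a})_{j\le n}$. Column truncation is the case $a=v_i$. We use in addition the vectors
\[
a=T(y_1,y_2,y_3,\cdot)=\sum_i\ip{v_i,y_1}\ip{v_i,y_2}\ip{v_i,y_3}\,v_i,
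\qquad\text{where } T=\sum_i v_i^{\otimes4}.
\]
Scale $A$ so that the best solution we find has value $1$. The columns then force $\norm T_F^2=O(n)$. On the other hand, the squared values of $T$ on quadruples from the optimal support sum to at least $\OPT^8/k^2$. We pass from the first quantity to the second one tensor slot at a time. A large increase at any slot exhibits a good contraction $a$. This gives roughly $\OPT\le n^{1/8}k^{1/4}$, which is at most $n^{3/10}$ throughout the window.

\paragraph{Sketching in place of enumeration}
The natural choices for $y_1,y_2,y_3$ are vectors $v_j$ from the optimal support. There are too many triples to try, and in the worst case the useful ones may be rare even inside that support. We take instead sparse random signed sums of the $v_j$, at all scales of sparsity. About $n^{0.35}$ sums per slot suffice to retain the signal without inflating the Frobenius norm too much. Sums of the same kind, placed in the fourth slot, estimate the quality of every contraction without computing it. All the estimates come from one matrix product. The Gram vectors come from a Nystr\"om approximation, which reads only $\tO(n^{0.7})$ columns.

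\paragraph{Limitations}
Unlike the algorithm of \cite{CPR}, ours are randomized. The bound $O(n^{1.97})$ relies on fast matrix multiplication; with the schoolbook method the time is $\tO(n^{2.4})$. We do not claim that the exponent $3/10$ is optimal, either for sublinear or for polynomial time.

\subsection{Related work}

\paragraph{Algorithms for Sparse PCA}
The closest work is \cite{CPR}, and Section~\ref{sec:sample} is a sampled version of its two truncation arguments. Chowdhury et al.\ \cite{CDWZ} give worst-case guarantees with additive error and relaxed sparsity. Iakovidis and Pensia \cite{IP} give a constant-factor bicriteria algorithm with running time $O(n^2+nk^{O(\log k)})$. It returns an $O(k^2)$-sparse vector or a feasible point of the standard semidefinite relaxation. Fast combinatorial methods under statistical assumptions are studied in \cite{KSTZ}, and subexponential-time tradeoffs for spiked models in \cite{DKWB}.

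\paragraph{Tensor contractions}
Random contractions appear in the work of Khot and Naor \cite{KN} on cubic forms. Hopkins and Tiegel \cite{HT} approximate the $2\to4$ norm by testing a short list of directions built from contractions of the fourth-moment tensor. Our algorithm has the same outline, with a different list and a different analysis.

\paragraph{Sampling and sketching}
Musco and Woodruff \cite{MW} showed that PSD matrices admit low-rank approximation in sublinear time. Lemma~\ref{lem:nystrom} is a standard Nystr\"om bound \cite{AM,MM}, which we prove for completeness. Random principal submatrices, and lower bounds from a hidden block, are familiar from sublinear-time eigenvalue estimation and testing \cite{BCJ,BDDMR}. Our sketch follows the subsampling technique from streaming algorithms for norms \cite{IW,AKO,BBCKY}. The idea of adding vectors with random signs and then using fast matrix multiplication to search below quadratic time is due to Valiant \cite{Val}.

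\subsection{Organization and conventions}
Section~\ref{sec:sample} gives the sampling algorithms, Section~\ref{sec:main} the main theorem, and Section~\ref{sec:lower} the lower bound.

Reading an entry of $A$, a real arithmetic operation, a comparison, a square root, and drawing a random index or a biased coin each cost one step. We assume that $n$ is large and $A\ne0$. The letter $C$ denotes absolute constants, and tildes in asymptotic notation hide powers of $\log n$. We put
\[
\ell=1+\lceil\log_2n\rceil,\qquad D=\max_iA_{ii}.
\]
A \emph{sign vector} has independent uniform $\pm1$ entries. For a sequence $w=(w_j)$ of numbers, or of vectors in a Euclidean space, let
\[
\tp_k(w)=\max_{|U|\le k}\sum_{j\in U}\norm{w_j}^2 .
\]
The \emph{$k$-truncation} of a nonzero vector keeps its $k$ entries of largest absolute value and rescales to unit norm.

Every solution $x$ that we produce comes with a computed number $b\le x\T Ax$, its \emph{certified value}. We always keep the solution of largest certified value, so we never have to evaluate $x\T Ax$. For the same reason, repetition amplifies any constant success probability. The best standard basis vector, with certified value $D$, is always among the solutions considered.

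\section{$n^{-1/3}$-approximation in time $\tO(n^{4/3})$}\label{sec:sample}

\begin{theorem}\label{thm:sample}
Let $\rho\ge1$, and suppose that $k\ge n/\rho$ or $k\le\rho^2$. There is a randomized algorithm that runs in time $O((n+n^2/\rho^2)\log n)$ and, with probability at least $2/3$, returns an $\Omega(1/\rho)$-approximation to \SPCA. If $\rho\ge n^{1/3}$, the hypothesis holds for every $k$.
\end{theorem}

Fix an optimal solution $x_*$ with support $S$. We may assume $\OPT\ge16\rho D$, since otherwise a basis vector suffices.

We use two second-moment facts. First, let $R\subseteq[n]$ be a uniformly random set of a given size, and let $X=\sum_{i\in R}c_i$ with $0\le c_i\le c$. The events $i\in R$ are negatively correlated, so $\mathrm{Var}\,X\le c\,\E X$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\E X\ge16c\quad\Longrightarrow\quad\Pr[X\ge\E X/2]\ge3/4 .
\end{equation}
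Second, for vectors $w_i$ and a sign vector $g$ we have $\E\norm{\sum g_iw_i}^4\le3(\sum\norm{w_i}^2)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pr\Big[\big\lVert\textstyle\sum_ig_iw_i\big\rVert^2\ge\frac12\sum_i\norm{w_i}^2\Big]\ge\frac1{12}.
\end{equation}

\subsection{Sampling a principal submatrix}

\paragraph{Algorithm 1 (for $k\ge n/\rho$)}
Choose a uniformly random set $R$ of $m=\lceil n/\rho\rceil\le k$ indices. Run $\ell$ steps of the power method on $A_{R,R}$, starting from a sign vector. Return the normalized result, certified by its Rayleigh quotient.

\begin{lemma}\label{lem:alg1}
Algorithm 1 runs in time $O(n+m^2\ell)$. With probability at least $1/16$, its certified value is at least $\OPT/(8\rho)$.
\end{lemma}
\begin{proof}
Let $f=Ax_*/\sqrt{\OPT}$. Cauchy--Schwarz for the PSD form $A$ gives $(y\T f)^2\le y\T Ay$ for every $y$. In particular $f_i^2\le D$, and the top eigenvalue $\lambda$ of $A_{R,R}$ is at least $\norm{f_R}^2$. Since $\norm f^2\ge(x_*\T f)^2=\OPT$, we have $\E\norm{f_R}^2\ge\OPT/\rho\ge16D$. By \eqref{eq:cheb}, $\lambda\ge\OPT/(2\rho)$ with probability at least $3/4$.

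By \eqref{eq:pz}, with probability at least $1/12$ the starting vector has squared inner product at least $1/2$ with a top unit eigenvector. After $\ell$ multiplications this component has squared norm at least $\lambda^{2\ell}/2$. The components with eigenvalue below $\lambda/2$ have total squared norm at most $m(\lambda/2)^{2\ell}\le\lambda^{2\ell}/2$. Hence the Rayleigh quotient is at least $\lambda/4$.
\end{proof}

\subsection{Sampling pieces of columns}

\paragraph{Algorithm 2 (for $k\le\rho^2$)}
For each power of two $s$ with $1\le s\le4k$, choose $\lceil n/s\rceil$ independent uniform column indices and a uniformly random set $R_s$ of $\min\{n,\lceil ns/\rho^2\rceil\}$ rows. For each chosen column $j$, form the $k$-truncation $y$ of $A_{R_s,j}$ (if this vector is nonzero), with certified value $\tp_k(A_{R_s,j})/D$. Return the best of these vectors and the best basis vector.

\begin{lemma}\label{lem:alg2}
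Algorithm 2 runs in time $O((n+n^2/\rho^2)\ell)$. With probability at least $1/8$, its certified value is at least $\OPT/(3\rho)$.
\end{lemma}
\begin{proof}
Each of the $O(\ell)$ scales reads $O(n+n^2/\rho^2)$ entries, and truncation takes linear time by selection. The certificates are valid because
\[
\tp_k(A_{R_s,j})=(e_j\T Ay)^2\le A_{jj}\cdot y\T Ay .
\]
As $\max\{D,t/D\}\ge\sqrt t$, the final certified value is at least $\sqrt{\tp_k(A_{R_s,j})}$ for every chosen pair $(s,j)$.

Let $S_s=\{j:1/s\le x_{*j}^2<2/s\}$. The coordinates with $x_{*j}^2\ge1/(2k)$ carry at least half of $\norm{x_*}^2$, and each lies in some $S_s$ with $s\le4k$. Thus $\sum_s|S_s|/s\ge1/4$. So with probability at least $1-e^{-1/4}$, some scale $s$ chooses a column $j\in S_s$. Fix such a pair.

The restriction of $x_*$ to $S$ is an eigenvector of $A_{S,S}$ with eigenvalue $\OPT$. Therefore
\[
\sum_{i\in S}A_{ij}^2\ge(Ax_*)_j^2=\OPT^2x_{*j}^2\ge\OPT^2/s .
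\]
Let $X=\sum_{i\in R_s\cap S}A_{ij}^2$, which is at most $\tp_k(A_{R_s,j})$. Its terms are at most $D^2$. Since $s\le4\rho^2$,
\[
\E X\ge\min\{1,s/\rho^2\}\cdot\frac{\OPT^2}s\ge\frac{\OPT^2}{4\rho^2}\ge16D^2 .
\]
By \eqref{eq:cheb}, $X\ge\OPT^2/(8\rho^2)$ with probability at least $3/4$. Finally, $\frac34(1-e^{-1/4})>\frac18$.
\end{proof}

Theorem~\ref{thm:sample} follows by repeating the appropriate algorithm a constant number of times.

\section{$n^{-3/10}$-approximation in sublinear time}\label{sec:main}

Fix $\omega=2.376$. Two $m\times m$ matrices can be multiplied in time $O(m^\omega)$ \cite{CW}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, for every PSD matrix $A$ and every $k$, returns an $\Omega(n^{-3/10}/\log^6n)$-approximation to \SPCA{} with probability at least $2/3$. It reads $\tO(n^{1.7})$ entries of $A$ and runs in time $\tO(n^{0.3+0.7\omega})=O(n^{1.97})$.
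\end{theorem}

Throughout this section $\rho=n^{0.3}$. Theorem~\ref{thm:sample} handles $k\le n^{0.6}$ and $k\ge n^{0.7}$ in time $\tO(n^{1.4})$, so we assume
\[
n^{0.6}<k<n^{0.7}.
\]
Call a matrix product \emph{small} if one of its three dimensions is at most $n$ and the other two are $\tO(n^{0.7})$. Cutting it into $O(n^{0.3})$ square products, we can compute it in time $\tO(n^{0.3+0.7\omega})$.

\subsection{Gram vectors from few columns}

\begin{lemma}\label{lem:nystrom}
By reading $\tO(n^{1.7})$ entries, in time $\tO(n^{0.3+0.7\omega})$ and with probability $1-o(1)$, we can compute $V\in\R^{d\times n}$ with $d=\tO(n^{0.7})$ such that
\[
0\preceq A-V\T V\preceq2\rho D\cdot I .
\]
The left inequality holds whenever a matrix is returned.
\end{lemma}
\begin{proof}
Let $p=16\ell/\rho$ and $\lambda=\rho D$. Put each index in $J$ independently with probability $p$, and give up unless $1\le|J|\le2pn$. Compute a Cholesky factorization $A_{J,J}+p\lambda I=LL\T$ and return $V=L^{-1}A_{J,[n]}$. Factoring and inverting take time $O(|J|^\omega)$ by block recursion \cite{BH}. The last product is small.

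For the analysis, write $A=W\T W$, where $W\in\R^{n\times n}$ has columns $w_i$. Let $\Sigma=\sum_iw_iw_i\T$ and $\Sigma_J=\sum_{i\in J}w_iw_i\T$. Then $V\T V=W\T\Sigma_J(\Sigma_J+p\lambda I)^{-1}W$, so
\[
A-V\T V=\lambda\,W\T(\Sigma_J/p+\lambda I)^{-1}W\succeq0 .
\]
We use the matrix Chernoff bound \cite{Tro}: if independent PSD $n\times n$ matrices have norms at most $r$ and their sum has expectation $I$, then the sum is $\succeq I/2$ except with probability $ne^{-1/(8r)}$.

Put $B=(\Sigma+\lambda I)^{-1/2}$. The matrix $B(\Sigma_J/p+\lambda I)B$ has expectation $I$. Its random summands have norm at most $D/(p\lambda)=1/(16\ell)$. Its deterministic part $\lambda B^2\preceq I$ splits into $16\ell$ equal summands obeying the same bound. So with probability at least $1-ne^{-2\ell}$ we have $\Sigma_J/p+\lambda I\succeq(\Sigma+\lambda I)/2$. In that case
\[
A-V\T V\preceq2\lambda\,W\T(WW\T+\lambda I)^{-1}W\preceq2\lambda I.\qedhere
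\]
\end{proof}

From now on $V$ is fixed, with columns $v_1,\dots,v_n\in\R^d$, and $\tA=V\T V$. For $a\in\R^d$ and an integer $1\le\kappa\le n$, define
\[
\score_\kappa(a)=\frac{\tp_\kappa(V\T a)}{\norm a^2},\qquad\score_\kappa(0)=0 .
\]

\begin{lemma}\label{lem:round}
Let $\kappa\ge k$ and $V\T a\neq0$. The $k$-truncation $x$ of $V\T a$ satisfies
\[
x\T Ax\ge\score_k(a)\ge\frac k\kappa\score_\kappa(a).
\]
\end{lemma}
\begin{proof}
We have $x\T Ax\ge\norm{Vx}^2\ge\ip{Vx,a}^2/\norm a^2=\score_k(a)$. The largest $k$ of $\kappa$ nonnegative numbers carry at least a $k/\kappa$ fraction of their sum.
\end{proof}

\subsection{Sketching the largest coordinates}

A \emph{$\kappa$-sketch} is the following random family $\Xi$ of vectors in $\R^n$. For each power of two $s$ with $1\le s\le\kappa$, it contains $M=\lceil20n/\kappa\rceil$ vectors \emph{of scale $s$}. Each coordinate of such a vector is nonzero with probability $\kappa/(ns)$, and then equals $\pm\sqrt s$ with a uniform sign. All choices are independent. Note that $|\Xi|\le21\ell n/\kappa$.

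\begin{lemma}\label{lem:sketch}
Let $w=(w_1,\dots,w_n)$ be fixed vectors in a Euclidean space, let $\Xi$ be a $\kappa$-sketch, and put $Q=\max_{\xi\in\Xi}\norm{\sum_j\xi_jw_j}^2$. Each of the following holds with probability at least $0.99$:
\[
\textup{(a)}\quad Q\ge\tp_\kappa(w)/\ell,\qquad\qquad\textup{(b)}\quad Q\le C\ell^3\tp_\kappa(w).
\]
\end{lemma}
\begin{proof}
Let $\tau=\tp_\kappa(w)$. We may assume $\tau>0$ and $\norm{w_1}\ge\dots\ge\norm{w_n}$.

(a) Grouping the indices into blocks $[s,2s)$ gives $\tau\le\sum_ss\norm{w_s}^2$, where $s$ runs over the at most $\ell$ scales. Fix a scale with $s\norm{w_s}^2\ge\tau/\ell$. A vector $\xi$ of this scale has a nonzero coordinate $i\le s$ with probability at least $1-e^{-\kappa/n}\ge\kappa/(2n)$. Whatever the other coordinates are, one of the two signs of $\xi_i$ gives $\norm{\sum_j\xi_jw_j}^2\ge s\norm{w_i}^2\ge\tau/\ell$. So all $M$ vectors fail with probability at most $(1-\kappa/(4n))^M\le e^{-5}<0.01$.

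(b) Let $\beta=4200\ell$. Call $j$ \emph{large} at scale $s$ if $s\norm{w_j}^2>\beta\tau$. There are fewer than $\kappa$ large indices, since $\kappa$ of them would contribute more than $\tau$. Their squared norms therefore sum to at most $\tau$, so there are at most $s/\beta$ of them. The probability that some $\xi\in\Xi$ is nonzero at an index that is large at its scale is at most
\[
\frac{21\ell n}{\kappa}\cdot\frac s\beta\cdot\frac\kappa{ns}=0.005 .
\]

Now fix $\xi\in\Xi$, and let $\sum'$ range over the indices that are not large at its scale. The sum $X=\sum'\xi_j^2\norm{w_j}^2$ has independent terms in $[0,\beta\tau]$, and $\E X\le\frac\kappa n\sum_j\norm{w_j}^2\le\tau$. Since $e^u\le1+2u$ on $[0,1]$, we get $\E e^{X/(\beta\tau)}\le e^{2/\beta}\le2$. Hence $\Pr[X>t\beta\tau]\le2e^{-t}$.

Given the support of $\xi$, Hoeffding's inequality in Hilbert space \cite[Theorem~3.5]{Pin} states that $\norm{\sum'\xi_jw_j}^2>tX$ with probability at most $2e^{-t/2}$. Take $t$ to be a large constant times $\ell$. By a union bound over $\Xi$, with probability at least $0.995$ every $\xi$ satisfies $\norm{\sum'\xi_jw_j}^2\le t^2\beta\tau=O(\ell^3\tau)$.
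\end{proof}

The first use of the sketch is to compare many vectors through a few inner products each.

\begin{lemma}\label{lem:select}
Let $\mathcal L$ be a fixed list of at most $n^2$ vectors in $\R^d$. There is a random set $Z$ of $O(\ell^2n/\kappa)$ \emph{test vectors}, each a sign vector or of the form $V\xi$ with $\xi$ in a $\kappa$-sketch, with the following property. Given the numbers $\ip{a,z}$ for $a\in\mathcal L$ and $z\in Z$, in time $O(|\mathcal L||Z|)$ we can select $\hat a\in\mathcal L$ such that, with probability $1-o(1)$,
\[
\score_\kappa(\hat a)\ge\frac1{C\ell^4}\max_{a\in\mathcal L}\score_\kappa(a).
\]
\end{lemma}
\begin{proof}
Draw a $\kappa$-sketch $\Xi$ and sign vectors $g_1,\dots,g_{800}$. For $a\in\mathcal L$ consider the estimate
\[
\frac{\max_{\xi\in\Xi}\ip{a,V\xi}^2}{\frac1{800}\sum_i\ip{a,g_i}^2},
\]
taken to be $0$ if the denominator vanishes. Lemma~\ref{lem:sketch} with $w_j=\ip{a,v_j}$ controls the numerator. Each $\ip{a,g_i}^2$ has mean $\norm a^2$ and variance at most $2\norm a^4$, so the denominator lies in $[\frac12\norm a^2,\frac32\norm a^2]$ with probability at least $0.99$. Thus, with probability at least $0.97$, the estimate lies between $\score_\kappa(a)/(2\ell)$ and $C\ell^3\score_\kappa(a)$. The median of $C\ell$ independent estimates lies in this range except with probability $n^{-3}$. Select the vector with the largest median.
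\end{proof}

\subsection{Truncation of tensor contractions}

Let $T=\sum_{i=1}^nv_i^{\otimes4}$, viewed as a symmetric $4$-linear form on $\R^d$. Let $\theta$ be the optimum of \SPCA{} for $\tA$, attained by a vector $x$ with support $S$. Define
\[
F=\sum_{j_1,\dots,j_4\in S}T(v_{j_1},v_{j_2},v_{j_3},v_{j_4})^2,
\qquad
\nu=\max_i\score_k(v_i).
\]

\begin{lemma}\label{lem:ends}
$F\ge\theta^8/k^2$ and $\norm T_F^2\le2n\nu^4$.
\end{lemma}
\begin{proof}
The tensor $x^{\otimes4}$ has unit norm and is supported on $S^4$. Also $\norm{(\tA x)_S}\ge x\T\tA x=\theta$. Applying Cauchy--Schwarz twice,
\[
\sqrt F\ge T(Vx,Vx,Vx,Vx)=\sum_i(\tA x)_i^4\ge\frac1k\Big(\sum_{i\in S}(\tA x)_i^2\Big)^2\ge\frac{\theta^4}k .
\]

For the second claim, $\norm T_F^2=\sum_{i,j}\tA_{ij}^4$. Row $i$ of $\tA$ is $V\T v_i$, and
\[
\norm{v_i}^4=\tA_{ii}^2\le\tp_k(V\T v_i)\le\nu\norm{v_i}^2 .
\]
Hence $\norm{v_i}^2\le\nu$ and $\tp_k(V\T v_i)\le\nu^2$. The $k$ largest entries of the row thus contribute at most $\nu^4$ to $\sum_j\tA_{ij}^4$. Every other entry has square at most $\nu^2/k$, so together they contribute at most $n\nu^4/k^2\le\nu^4$.
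\end{proof}

The next lemma is the heart of the proof. It says that a large ratio $F/\norm T_F^2$ is witnessed by a short random list of contractions.

Let $k\le\kappa\le n$. For $r=1,2,3$, let $Y_r$ consist of the vectors $V\xi$, for $\xi$ in a $\kappa$-sketch $\Xi_r$, together with $K$ sign vectors in $\R^d$. Here $K$ is a large absolute constant, and all choices are independent. Put
\[
\mathcal A=\{T(y_1,y_2,y_3,\cdot):y_r\in Y_r\}\subseteq\R^d,
\qquad
\mu=\max_{a\in\mathcal A}\score_\kappa(a).
\]

\begin{lemma}\label{lem:chain}
With probability at least $0.9$, we have $F\le C\ell^{12}\mu^4\norm T_F^2$.
\end{lemma}
\begin{proof}
We choose $y_1,y_2,y_3$ one after another, for the analysis only. Once $y_1,\dots,y_r$ are chosen, where $0\le r\le3$, let $T_r$ be the symmetric tensor of order $4-r$ obtained by inserting them into $T$. Write $T_r[v]$ for the result of inserting one further vector $v$. Define
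\[
F_r=\sum_{j_1,\dots,j_{4-r}\in S}T_r(v_{j_1},\dots,v_{j_{4-r}})^2,
\qquad
N_r=\norm{T_r}_F^2,
\qquad
G_r=\tp_\kappa\big((T_r[v_j])_{j\le n}\big),
\]
where tensors carry the Frobenius norm. For $r\le2$, let $y_{r+1}$ be the vector $V\xi$, $\xi\in\Xi_{r+1}$, that maximizes $F_{r+1}$, with ties broken by a fixed rule. Then $T_r$ depends only on $\Xi_1,\dots,\Xi_r$. We prove three families of inequalities. Each inequality holds with probability at least $0.99$, conditionally on $\Xi_1,\dots,\Xi_r$.

\medskip\noindent\emph{The signal survives.} For $r=0,1,2$,
\begin{equation}\label{eq:signal}
F_{r+1}\ge F_r/\ell .
\end{equation}
For $j\in[n]$, let $w_j$ be the array of numbers $T_r(v_j,v_{j_2},\dots,v_{j_{4-r}})$ indexed by $j_2,\dots,j_{4-r}\in S$. Since $|S|\le\kappa$, we have $\tp_\kappa(w)\ge\sum_{j\in S}\norm{w_j}^2=F_r$. By linearity, $F_{r+1}=\max_{\xi\in\Xi_{r+1}}\norm{\sum_j\xi_jw_j}^2$. Now apply Lemma~\ref{lem:sketch}(a).

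\medskip\noindent\emph{The norm is controlled by the heaviest slices.} For $r=0,1,2$,
\begin{equation}\label{eq:norm}
N_{r+1}\le C\ell^3G_r .
\end{equation}
Indeed, $T_{r+1}=\sum_j\xi_jT_r[v_j]$ for some $\xi\in\Xi_{r+1}$. Lemma~\ref{lem:sketch}(b) bounds this sum for all $\xi\in\Xi_{r+1}$ at once.

\medskip\noindent\emph{Heavy slices give a good contraction.} For $r=0,1,2,3$,
\begin{equation}\label{eq:slices}
G_r\le C\mu N_r .
\end{equation}
For $r=3$ this holds because $T_3\in\mathcal A$. For $r\le2$, assume $G_r>0$ and let $U$ be a set attaining $G_r$. Take independent sign vectors $g_{r+1},\dots,g_3$ and put $a=T_r(g_{r+1},\dots,g_3,\cdot)$.

The vector $(\ip{v_j,a})_{j\in U}$ arises from the array $(T_r[v_j])_{j\in U}$, of squared norm $G_r$, by contracting at most three slots with independent sign vectors. Applying \eqref{eq:pz} once per slot, we get $\tp_\kappa(V\T a)\ge G_r/8$ with probability at least $\gamma=12^{-3}$. Moreover $\E\norm a^2=N_r$, so $\norm a^2\le2N_r/\gamma$ except with probability $\gamma/2$. Hence
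\[
\Pr\big[\score_\kappa(a)\ge\gamma G_r/(16N_r)\big]\ge\gamma/2 .
\]
The sign vectors in $Y_{r+1},\dots,Y_3$ provide $K$ independent copies of $a$, all in $\mathcal A$. Choosing $K$ with $(1-\gamma/2)^K\le0.01$ proves \eqref{eq:slices}.

\medskip
All ten inequalities hold together with probability at least $0.9$. In that case \eqref{eq:norm} and \eqref{eq:slices} give $N_{r+1}\le C\ell^3\mu N_r$ for $r\le2$. Also $F_3\le G_3$, because $|S|\le\kappa$. Therefore
\[
F=F_0\le\ell^3F_3\le\ell^3G_3\le C\ell^3\mu N_3\le C\ell^{12}\mu^4N_0=C\ell^{12}\mu^4\norm T_F^2.\qedhere
\]
\end{proof}

\subsection{Combining the pieces}

Set $\kappa=\lceil\sqrt{k\,n^{0.7}}\,\rceil$. Then $k\le\kappa\le n$, $\ \kappa\ge n^{0.65}$, and $\kappa^4\le16k^2n^{1.4}$.

\paragraph{Algorithm 3}
\begin{enumerate}
\item Compute $V$ by Lemma~\ref{lem:nystrom}.
\item Select $a_1$ from $v_1,\dots,v_n$ by Lemma~\ref{lem:select}, with parameter $k$.
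\item Draw $Y_1,Y_2,Y_3$. Select $a_2$ from $\mathcal A$ by Lemma~\ref{lem:select}, with parameter $\kappa$ and fresh test vectors.
\item For $i=1,2$, form the $k$-truncation of $V\T a_i$ (if this vector is nonzero), with certified value $\score_k(a_i)$. Return the best of these and the best basis vector.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Running time.} Apart from the diagonal, only Step~1 reads $A$. Step~2 has $\tO(n/k)=\tO(n^{0.4})$ test vectors. Forming them, and taking their inner products with all the $v_i$, takes two small products.

In Step~3, each of $Y_1,Y_2,Y_3$ and the test set $Z$ has $\tO(n/\kappa)=\tO(n^{0.35})$ elements. In particular $|\mathcal A|\le n^2$. We form neither $T$ nor the vectors of $\mathcal A$. Two small products give $f^y=V\T y$ for every $y$ in these four sets. The numbers required by Lemma~\ref{lem:select} are
\[
\ip{T(y_1,y_2,y_3,\cdot),z}=\sum_{i=1}^n\big(f^{y_1}_if^{y_2}_i\big)\big(f^{y_3}_if^{z}_i\big).
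\]
They are the entries of a single matrix product, with rows indexed by $Y_1\times Y_2$, inner dimension $n$, and columns indexed by $Y_3\times Z$. This product is small, and its two factors can be written down in time $\tO(n^{1.7})$. For the selected triple we compute $a_2=\sum_if_i^{y_1}f_i^{y_2}f_i^{y_3}v_i$ in time $O(nd)$. Step~4 also takes time $O(nd)$. The total is $\tO(n^{0.3+0.7\omega})$, and $0.3+0.7\omega<1.964$.

\emph{Approximation ratio.} Let $b$ be the certified value of the output. If $\OPT\le4\rho D$, then $b\ge D$ suffices. Otherwise, consider the event that Lemma~\ref{lem:nystrom}, Lemma~\ref{lem:chain} and both selections succeed. It has probability at least $0.9-o(1)$. On this event $\theta\ge\OPT-2\rho D\ge\OPT/2$. Lemmas~\ref{lem:round} and~\ref{lem:select} give
\[
\nu\le C\ell^4b,\qquad\mu\le C\ell^4\,\frac\kappa k\,b .
\]
Combining these with Lemmas~\ref{lem:ends} and~\ref{lem:chain},
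\[
\theta^8\le k^2F\le C\ell^{12}\,k^2n\,\mu^4\nu^4\le C\ell^{44}\,\frac{n\kappa^4}{k^2}\,b^8\le C\ell^{44}\,n^{2.4}\,b^8 .
\]
Taking eighth roots, $\OPT\le C\ell^{5.5}n^{3/10}\,b$.
\end{proof}

\section{Query lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $1\le\rho\le\sqrt n/2$ and $k=\lfloor\rho\rfloor+1$. Suppose that a randomized algorithm reads at most $q$ entries and, on every PSD input, returns a $(1/\rho)$-approximation to \SPCA{} with probability at least $2/3$. Then $q\ge n^2/(24\rho^2)$.
\end{theorem}
\begin{proof}
Let $S$ be a uniformly random set of $k$ indices. Let $A^S$ be the identity matrix with its $S\times S$ block replaced by ones. This matrix is PSD, and its optimum is $k>\rho$. A unit vector whose support meets $S$ in at most one index has value exactly $1$. So the support of a successful output contains two indices of $S$.

Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ over $S$, and run it on the identity matrix. Mark every pair of distinct indices that it reads. If the output is feasible, also mark every such pair in its support. At most $q+k^2/2$ pairs are marked. If $S$ contains no marked pair, the run on $A^S$ is identical, and it fails. A given pair lies in $S$ with probability at most $k^2/n^2$. Hence
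\[
\Big(q+\frac{k^2}2\Big)\frac{k^2}{n^2}\ge\frac23 .
\]
Since $k\le2\rho\le\sqrt n$, we have $k^4/(2n^2)\le1/2$. It follows that $q\ge n^2/(6k^2)\ge n^2/(24\rho^2)$.
\end{proof}

In particular, ratio $\Omega(n^{-1/3})$ requires $\Omega(n^{4/3})$ queries, which matches Theorem~\ref{thm:sample} up to a factor $O(\log n)$.

\end{document}
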